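# Sharp Generalization Bounds for Weighted Deep Networks under Every Distribution of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin bounds for networks trained with sample weights measure the cost of weighting by one number, the $\chi^2$-divergence between the test distribution and the weighted training distribution. They ignore which samples carry the large weights, decay no faster than $n^{-1/2}$, and say nothing when the divergence is infinite. We replace the divergence term by two smaller ones. The first is governed by the squared importance weights of the samples that violate the margin. The second is an explicit functional of the distribution of the weights. No moment assumption is needed. The result implies a corrected form of the bound of Zhou, Wu, Zhu and Liang with no logarithmic loss, and it gives faster rates for networks that separate the data. We also prove lower bounds for every distribution of the weights. At each fixed depth, ReLU networks attain the new functional up to a constant for infinitely many $n$, and up to a $\log\log$ factor for all $n$. Among classes of given Rademacher complexity, it is optimal for all $n$.

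## 1 Introduction

Giving some training samples more influence than others changes the distribution from which a network learns. A generalization bound has to account for this change. Let $\rho$ be the density of the test distribution with respect to the weighted training distribution, and let $\chi^2+1$ be its second moment. For depth-$q$ networks on inputs of norm at most $L$, Zhou et al. [22, Theorem 2] state that the test error satisfies

$$
\mathcal L(f)\le \frac1n\sum_{i=1}^n\rho_i\,\mathbf 1\{y_if(x_i)<\gamma\}+\frac{L\sqrt{\chi^2+1}}{\gamma\,q^{(q-1)/2}\sqrt n}+\sqrt{\frac{\log\log_2(4L/\gamma)}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}\tag{1}
$$

with probability $1-\delta$. They build on Xu et al. [21] and Wei et al. [20]. The results closest to (1) fall into three groups.

- *Norm-based bounds.* The depth factor in (1) comes from the Rademacher estimate of Golowich et al. [7]. Sellke [15] refined it under additional operator norm constraints. Such refinements leave the dependence on the weights unchanged.
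- *First-order margin bounds.* Without weights, the gap shrinks when few samples violate the margin. Srebro et al. [17] and Cortes et al. [5] proved this for general classes, with extra logarithmic factors. Larsen and Schalburg found the optimal form for halfspaces [10], matching the lower bound of [8], and for votes over finite classes [11]. Høgsgaard [9] treated votes over VC classes in his analysis of AdaBoost.
- *Bounds for unbounded weights.* Cortes et al. [4] obtained the exponent $3/8$ under a second moment condition. Later bounds for unbounded losses [3, 5] integrate a relative deviation inequality over level sets, following Vapnik [18]. They are stated in terms of moments and lose logarithmic factors.

Even an optimal unweighted bound does not directly give the right dependence on the weights. Converting a source error into a target error loses a power of $\log n$ when the weights have a polynomial tail. Integrating over level sets produces the integral of the square root of the tail of the weights, which their second moment does not control.

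We make three contributions.

- We prove a margin bound that holds for arbitrary importance weights and adapts both to their distribution and to the margin violations (Theorem 1). It holds for any class with a worst-case Rademacher bound (Theorem 2).
- We prove lower bounds separately for every distribution of the weights (Theorems 3 and 4).
- We show that sampling hard examples more often can reduce the leading deviation term even without distribution shift. The deviation terms of (1) cannot show this effect (Section 5).

## 2 Preliminaries

### 2.1 Description of Symbols

Write $z=(x,y)$, where $\|x\|\le L$ and $y\in\{-1,1\}$. Let $P$ be the test distribution and $Q$ the weighted training distribution. We assume $P\ll Q$ and put $\rho=dP/dQ$. In the notation of [22], $Q=\widetilde P_s$ and $\rho=p_t/\widetilde p_s$. The sample $z_1,\dots,z_n$ is i.i.d. from $Q$, and $Q_n$ is its empirical measure. For a measure $\mu$, a function $a$ and a set $E$, we write $\mu a=\int a\,d\mu$ and $\mu(a;E)=\int_E a\,d\mu$.

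Let $\mathcal F$ consist of the networks

$$
f(x)=W_q\,\phi(W_{q-1}\cdots\phi(W_1x)),\qquad \sum\nolimits_j\|W_j\|_F^2\le1,
$$

with $q\ge2$ and arbitrary widths. The activation $\phi$ is 1-Lipschitz and positively homogeneous. The test error is $\mathcal L(f)=P(yf(x)\le0)$. Bound (1) also requires this normalization and that the sample come from $Q$, although [22] leaves both implicit.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $\operatorname{Log}x=1+\log\max\{1,x\}$. We read $0\log(1/0)$ as $0$ and make the usual measurability assumptions on suprema.

### 2.2 Conditions and Known Results

Let $\epsilon_i$ be independent uniform signs. For $d\ge1$, a class $\mathcal G$ of real functions satisfies condition $(\mathrm R_d)$ if

$$
\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^m\epsilon_ig(z_i)\le\sqrt{dm}\qquad\text{for all } m \text{ and all } z_1,\dots,z_m,
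$$

with repetitions allowed. Besides textbook probability, we use the following results.

- **(F1)** [7, Theorem 1] Over networks with $\|W_j\|_F\le M_j$, we have $\mathbb E\sup_f\sum_{i\le m}\epsilon_if(x_i)\le(1+\sqrt{2q\log2})\,L\sqrt m\prod_jM_j$.
- **(F2)** [16, Lemma 26.9] If $T\subset\mathbb R^m$ and each $\varphi_i$ is 1-Lipschitz, then $\mathbb E\sup_{t\in T}\sum\epsilon_i\varphi_i(t_i)\le\mathbb E\sup_{t\in T}\sum\epsilon_it_i$.
- **(F3)** [2, Theorems 6.2 and 6.10] If flipping $\epsilon_i$ changes $Z(\epsilon)$ by at most $2a_i$, then $Z-\mathbb EZ$ is sub-Gaussian with variance factor $\sum a_i^2$. If $Z$ is convex and $\sqrt v$-Lipschitz, then $\Pr(Z>\mathbb EZ+\sqrt{8vu})\le e^{-u}$.
- **(F4)** [6] If $Y$ is a sum of independent nonnegative variables with means at most 1, then $\Pr(Y<\mathbb EY+1)\ge1/13$.
- **(F5)** [19, Example 5.24] A $\{0,1\}$-valued class of VC dimension at most $k\ge1$ satisfies $(\mathrm R_{Ck})$.

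## 3 A Measure of the Cost of Weighting

Let $\omega\ge0$ be a $Q$-integrable function. Its tail is $s(t)=Q(\omega>t)$, and its decreasing rearrangement is $\omega^*(x)=\inf\{t\ge0:s(t)\le x\}$. Define

$$
\Lambda_\omega(\tau)=\int_0^\tau\omega^*(x)\,dx,\qquad
\Psi_\omega(\tau)=\int_0^1\omega^*(x)\min\Big\{1,\frac\tau x\Big\}\,dx .
$$

We drop the subscript when $\omega=\rho$. Thus $\Lambda(\tau)$ is the test mass carried by the fraction $\tau$ of the training distribution with the largest importance weights. The functional $\Psi$ also counts every other weight, in inverse proportion to its rank.

**Proposition 1.** *The functions $\Lambda_\omega\le\Psi_\omega$ are concave and nondecreasing, vanish at $0$, and satisfy*

$$
\Lambda_\omega(\tau)=\int_0^\infty\min\{s(t),\tau\}\,dt,\qquad
\Psi_\omega(\tau)=\int_0^\infty\min\Big\{s(t),\,\tau\operatorname{Log}\frac{s(t)}\tau\Big\}\,dt.\tag{2}
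$$

*With norms taken under $Q$, we have $\Psi_\omega(\tau)\le\|\omega\|_p\,(p\tau)^{1-1/p}$ for $1<p<\infty$, and $\Psi_\omega(\tau)\le\|\omega\|_\infty\,\tau\operatorname{Log}(1/\tau)$. If $\|\omega\|_2<\infty$, then $\Psi_\omega(\tau)=o(\sqrt\tau)$ as $\tau\to0$.*

The proofs of all statements are collected in the supplementary material after Section 6.

## 4 Role of the Weights in Generalization

### 4.1 Upper Bounds

Put $\omega=\rho$ if $\chi^2<\infty$, and $\omega=\min\{\rho,n\}$ otherwise. Let $M=Q\omega^2$, which equals $\chi^2+1$ in the first case. Define

$$
\hat{\mathcal L}_\gamma(f)=Q_n\big(\omega;\,yf(x)<\gamma\big),\qquad
\hat V_\gamma(f)=\min\big\{M,\;Q_n\big(\omega^2;\,yf(x)<\gamma\big)\big\},
$$

and let $d_\gamma=\max\{1,\,L^2/(\gamma^2q^{q-1})\}$.

**Theorem 1.** *Let $\delta\in(0,1)$ and $u=\log(e/\delta)$. With probability at least $1-\delta$, every $f\in\mathcal F$ and every $\gamma>0$ satisfy*

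$$
\mathcal L(f)\le\underbrace{\hat{\mathcal L}_\gamma(f)}_{(\mathrm I)}
+C\underbrace{\sqrt{\frac{\hat V_\gamma(f)}{n}\Big(d_\gamma\log\frac{eM}{\hat V_\gamma(f)}+u\Big)}}_{(\mathrm{II})}
+C\underbrace{\Big[\Psi\Big(\frac{d_\gamma}n\Big)+\Lambda\Big(\frac un\Big)\Big]}_{(\mathrm{III})}.\tag{3}
$$

Since $v\log(eM/v)\le M$ on $[0,M]$, Proposition 1 gives

$$
(\mathrm{II})+(\mathrm{III})\le C\sqrt{(\chi^2+1)(d_\gamma+u)/n}.
$$

Up to an absolute constant, this is (1) without its $\log\log$ term and with the factor $\chi^2+1$ restored to the confidence term. Section 4.2 shows that this correction is necessary.

Usually (3) is much smaller. Term (II) is an empirical Bernstein term in the spirit of [12], and it vanishes when $f$ has margin $\gamma$ on the whole sample. The table compares the resulting orders for such networks, with $\tau=d_\gamma/n\to0$ and $\delta$ fixed.

| Importance weights | Bound (1) | Theorem 1 |
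|---|---|---|
| bounded | $\sqrt\tau$ | $\tau\log(1/\tau)$ |
| finite $p$-th moment, $p>2$ | $\sqrt\tau$ | $\tau^{1-1/p}$ |
| $\chi^2<\infty$ | $\sqrt\tau$ | $o(\sqrt\tau)$ |
| finite $p$-th moment, $1<p<2$, and $\chi^2=\infty$ | infinite | $\tau^{1-1/p}$ |

For $\rho\equiv1$, bound (3) takes the form that Larsen and Schalburg [10] proved for halfspaces. Theorem 1 uses the networks only through (F1), as the following general result shows.

**Theorem 2.** *Let $\mathcal G$ satisfy $(\mathrm R_d)$, and let $\omega\ge0$ be any fixed function with $0<M=Q\omega^2<\infty$. Put $\hat V(g)=\min\{M,\,Q_n(\omega^2;g<1)\}$ and $u=\log(e/\delta)$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$
Q(\omega;g\le0)\le Q_n(\omega;g<1)+C\sqrt{\frac{\hat V(g)}n\Big(d\log\frac{eM}{\hat V(g)}+u\Big)}+C\,\Psi_\omega\Big(\frac dn\Big)+C\,\Lambda_\omega\Big(\frac un\Big).
$$

The proof cuts the weights at a height that depends on $g$, roughly $\hat V(g)$ divided by term (III). The part below the cut is treated as a single weighted process, so only second moments enter. The part above the cut is treated one level set at a time. A constant factor is lost there, but the height is chosen so that this whole part is of order (III).

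### 4.2 Lower Bounds

A *weight law* is a distribution on $[0,\infty)$ with mean 1. It determines $\Lambda$ and $\Psi$. For $0<\tau\le1$, put

$$
\Psi_*(\tau)=\tau\max_{\tau\le s\le1}\frac{\Lambda(s)}s\log\frac{es}\tau .
$$

**Theorem 3.** *Fix a weight law, a depth $q\ge2$ and an integer $k\ge1$. Let $\phi$ be the ReLU, and let $\gamma=Lq^{-q/2}/\sqrt{3(k+1)}$, so that $d_\gamma=3q(k+1)$. In each case below there are $P$ and $Q$ such that $\rho$ has the given law under $Q$ and the conclusion holds.*

*(a) Suppose $\chi^2<\infty$, and let $\ell\ge C$ be an integer. For all large $n$, with probability at least $3/4$, some $f\in\mathcal F$ has $M/(2\ell)\le\hat V_\gamma(f)\le2M/\ell$ and*
$$
\mathcal L(f)\ge\hat{\mathcal L}_\gamma(f)+c\sqrt{\frac{\hat V_\gamma(f)\,k}{n}\log\frac{eM}{\hat V_\gamma(f)}} .
$$

*(b) Let $n\ge k$. With probability at least $9/10$, some $f\in\mathcal F$ has $\hat{\mathcal L}_\gamma(f)=\hat V_\gamma(f)=0$ and $\mathcal L(f)\ge\Psi_*(k/n)/17$.*

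*(c) Let $n\ge1$ and $\delta\in(0,1)$. With probability at least $\delta$, some $f\in\mathcal F$ has $\hat{\mathcal L}_\gamma(f)=\hat V_\gamma(f)=0$ and $\mathcal L(f)\ge\frac12\Lambda(\log(1/\delta)/n)$.*

For equal weights, lower bounds of the types (a) and (b) are due to Grønlund et al. [8]. The next proposition compares (b) with Theorem 1.

**Proposition 2.** *For every weight law and every $0<\tau\le1$,*
$$
\Psi(\tau)\le\big(1+\log\log(e/\tau)\big)\,\Psi_*(\tau).
$$
*For every weight law and every $k$, there are infinitely many $n$ with $\Psi(k/n)\le16\,\Psi_*(k/n)$.*

Hence there is no weight law for which $\Psi(d_\gamma/n)$ in (3) can be replaced by a term of smaller order in $n$. For bounded weights, taking $s=1$ shows that $\Psi\asymp\Psi_*$ for all $\tau$, with constants depending on the law. For tails of order $t^{-p}$ with $p>1$, taking $s=\tau$ shows the same. In the setting of Theorem 2 there is no gap for any law.

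**Theorem 4.** *Fix a weight law and integers $n\ge k\ge1$. There are a distribution $Q$, a function $\omega$ with this law, and a class $\mathcal G$ satisfying $(\mathrm R_{Ck})$ with the following property. With probability at least $1/4$, some $g\in\mathcal G$ equals $1$ on the whole sample and has $Q(\omega;g\le0)\ge\Psi_\omega(k/n)/198$.*

The construction for Theorem 3(c) also shows that the last term of (1) is too small. Take $\rho=\frac12+\frac K2\mathbf 1_U$ with $Q(U)=1/K$, and let $n=K^2$ and $\delta=e^{-2K-1}$. With probability greater than $\delta$, the sample misses $U$. A network of fixed margin that errs exactly on $U$ then has test error at least $1/2$. The right side of (1), however, tends to $0$ as $K\to\infty$.

## 5 Discussion

Theorem 1 gives a quantitative reason to emphasize hard samples. Suppose that the unweighted training distribution equals $P$. The deviation terms of (1) are then smallest for equal weights, since these give $\chi^2=0$.

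Now let $H$ be a set of hard samples with $P(H)=h\le1/2$, and take $Q=\frac12P+\frac12P(\cdot\mid H)$. Then $\rho\le2$ everywhere and $\rho\le2h$ on $H$. If the margin violations of $f$ on the sample lie in $H$, then $\hat V_\gamma(f)\le4h^2$, so

$$
(\mathrm{II})\le C\,h\sqrt{\frac{d_\gamma\log(e/h)+u}{n}} .
$$

Under equal weights, a network that violates the margin on a fraction $h$ of the sample has $\sqrt h$ in place of the leading factor $h$. The weighting therefore gains a factor $\sqrt h$ in (II), while (III) at most doubles. This conclusion concerns weights that are fixed in advance and used for sampling. It does not cover weights updated on the training sample itself.

Three limitations remain. We have not computed the absolute constants. The lower bounds involve $k\asymp d_\gamma/q$, so we claim optimality only at fixed depth, although any improvement of (F1) passes directly to (3). Finally, for irregular weight laws we have not determined whether networks attain $\Psi$ at every sample size.

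## 6 Conclusion

The $\chi^2$-divergence describes only the worst case of sample weighting. The generalization gap is controlled by the squared weights of the margin violations and by the functionals $\Psi$ and $\Lambda$ of the weight law. The resulting bound needs no moment assumption, and at fixed depth its order in $n$ cannot be improved for any weight law.

## Supplementary Material

### A.1 Proof of Proposition 1

The inequality $\Lambda_\omega\le\Psi_\omega$ and the stated shape of both functions follow from the definitions, since $\omega^*$ is nonincreasing and $\min\{1,\tau/x\}$ is concave in $\tau$. We have $\omega^*(x)>t$ exactly when $x<s(t)$. Fubini's theorem and the identity $\int_0^s\min\{1,\tau/x\}\,dx=\min\{s,\tau\operatorname{Log}(s/\tau)\}$ then give (2).

For $p'=p/(p-1)$ we have $\int_0^\infty\min\{1,\tau/x\}^{p'}dx=p\tau$. Hölder's inequality gives the bound in terms of $\|\omega\|_p$, and the bound in terms of $\|\omega\|_\infty$ is immediate. Splitting $\omega^*$ at height $K$ gives
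$$
\Psi_\omega(\tau)\le K\tau\operatorname{Log}(1/\tau)+\|(\omega-K)_+\|_2\sqrt{2\tau}.
$$
Divide by $\sqrt\tau$, let $\tau\to0$, and then let $K\to\infty$. ∎

### A.2 Packing Functions with Small Support

The first lemma adapts the separating-tree argument of Mendelson and Vershynin [13], which has roots in [1] and was developed further in [14]. Here separation is measured relative to the size of the supports.

**Lemma 1.** *Let $\mu$ be a probability measure on a finite set, and let $p,\eta,\kappa\in(0,1]$. Let $\mathcal P$ be a class of $[0,1]$-valued functions on this set that satisfies $(\mathrm R_d)$. Suppose that $\mu(h>0)\le p$ for all $h\in\mathcal P$, and that $\mu(|h-h'|>\eta)>\kappa p$ for all distinct $h,h'\in\mathcal P$. Then*
$$
\log|\mathcal P|\le C\,\frac{d\log^2(e/\kappa)}{\eta^2}\,\log\frac e{p\kappa\eta}.
$$

*Proof.* It suffices to treat finite $T=|\mathcal P|\ge2$.

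*Sampling.* Draw $m=\lceil32\log T/(\kappa p)\rceil$ independent points $z_i$ from $\mu$. By Chernoff's bounds, a given pair differs by more than $\eta$ at fewer than $\kappa pm/2$ of the points with probability at most $e^{-\kappa pm/8}\le T^{-4}$. A given function is positive at more than $2pm$ of the points with probability at most $e^{-pm/3}\le T^{-4}$. Fix points for which none of these events occurs.

Put $K=\lceil\log_2(64/\kappa)\rceil$ and $\Delta=\eta/(2K)$. Replace each $h$ by the integer vector $(\lfloor h(z_i)/\Delta\rfloor)_{i\le m}$. Values that differed by more than $\eta$ now differ by at least $2K$.

*Splitting.* Let $\mathcal Q$ be a set of at least two of these vectors, and let $X,X'$ be independent and uniform on $\mathcal Q$. Since $\Pr(X\ne X')\ge1/2$,
$$
\sum_i\Pr(|X_i-X_i'|\ge2K)\ge\kappa pm/4,\qquad\sum_i\Pr(X_i>0)\le2pm .
$$
So some $i$ has $\Pr(|X_i-X_i'|\ge2K)\ge\frac\kappa8\Pr(X_i>0)>0$.

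Let $b\ge0$ be an integer median of $X_i$. Both $\Pr(X_i>b)$ and $\Pr(X_i<b)$ are at most $\min\{\frac12,\Pr(X_i>0)\}$. For the second probability, note that it vanishes if $b=0$, while $\Pr(X_i>0)\ge\frac12$ if $b\ge1$.

If $|X_i-X_i'|\ge2K$, then one of the two values is at distance at least $K$ from $b$. Hence, for one choice of sign in $Y=\pm(X_i-b)$, the numbers $\beta_l=\Pr(Y\ge l)$ satisfy
$$
\beta_K\ge\tfrac\kappa{32}\Pr(X_i>0)\ge\tfrac\kappa{32}\beta_1,\qquad\beta_K>0,\qquad\beta_1\le\tfrac12 .
$$
As $2^{K-1}\ge32/\kappa$, some $1\le l<K$ has $\beta_{l+1}\ge\beta_l/2$. The events $Y\le l-1$ and $Y\ge l+1$ have probabilities $1-\beta_l$ and at least $\beta_l/2$. Also, $\sqrt{1-\beta}+\sqrt{\beta/2}\ge1$ for $\beta\le1/2$. Thus there is an integer $t$ such that the subsets $\mathcal Q_-=\{X_i\le t-1\}$ and $\mathcal Q_+=\{X_i\ge t+1\}$ of $\mathcal Q$ are nonempty and
$$
\sqrt{|\mathcal Q_-|}+\sqrt{|\mathcal Q_+|}\ge\sqrt{|\mathcal Q|}.\tag{4}
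$$

*Counting.* For $I\subset[m]$ and $\mathbf t\in\mathbb Z^I$, say that $\mathcal Q$ shatters $(I,\mathbf t)$ if for every $\sigma\in\{\pm1\}^I$ some $X\in\mathcal Q$ has $\sigma_j(X_j-t_j)\ge1$ for all $j\in I$. Let $\mathrm{sh}(\mathcal Q)$ be the number of shattered pairs, including the empty one.

A pair shattered by $\mathcal Q_-$ or $\mathcal Q_+$ is shattered by $\mathcal Q$. A pair shattered by both has $i\notin I$. Adding $(i,t)$ to it gives a pair that is shattered by $\mathcal Q$ and by neither subset. Hence $\mathrm{sh}(\mathcal Q)\ge\mathrm{sh}(\mathcal Q_-)+\mathrm{sh}(\mathcal Q_+)$. By (4) and induction, $\mathrm{sh}(\mathcal Q)\ge\sqrt{|\mathcal Q|}$.

If $(I,\mathbf t)$ is shattered, then for every $\sigma$ some $h\in\mathcal P$ has $\sigma_j\big(h(z_j)-(t_j+\frac12)\Delta\big)\ge\Delta/2$ for all $j\in I$. Condition $(\mathrm R_d)$ gives $|I|\Delta/2\le\sqrt{d|I|}$, so $|I|\le D:=4d/\Delta^2$. Each $t_j$ takes at most $1/\Delta$ values.

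If $\log T\le D$, the lemma follows. Otherwise $D\le m\le33\log T/(\kappa p)$, and
$$
\sqrt T\le\sum_{j\le D}\binom mj\Delta^{-j}\le\Big(\frac{em}{D\Delta}\Big)^D .
$$
So $x=\log T/D$ satisfies $x\le2\log x+2\log\frac{33e}{\kappa p\Delta}$. Since $\log x\le x/e$, we get $x\le8\log\frac{33e}{\kappa p\Delta}$. Substituting $D$ and $\Delta$ finishes the proof. ∎

### A.3 A Localized Weighted Process

Let $\psi(t)=\min\{1,(1-2t)_+\}$. This function is 2-Lipschitz, equals 1 for $t\le0$, and vanishes for $t\ge1/2$.

**Lemma 2.** *Let $\mathcal G$ satisfy $(\mathrm R_d)$. Fix points $z_1,\dots,z_n$, numbers $a_i\ge0$ with $\sum a_i^2\le A$, and $0<v\le A$. Let $\mathcal G_v=\{g\in\mathcal G:\sum_ia_i^2\,\mathbf 1\{g(z_i)<1\}\le v\}$. For every $u>0$, with probability at least $1-e^{-u}$,*
$$
Z:=\sup_{g\in\mathcal G_v}\sum_i\epsilon_ia_i\psi(g(z_i))\le C\sqrt{v\Big(d\log\frac{eA}v+u\Big)}.
$$

*Proof.* Discard the indices with $a_i=0$. We may assume that some index remains and that $\mathcal G_v$ is nonempty. Replacing $A$ by $\sum a_i^2$ and $v$ by $\min\{v,\sum a_i^2\}$, we may also assume $A=\sum a_i^2$. Put $\nu(J)=\sum_{i\in J}a_i^2$, $\mu=\nu/A$ and $p=v/A$.

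*A fixed set of indices.* Let $Z_J=\sup_{g\in\mathcal G}\sum_{i\in J}\epsilon_ia_i\psi(g(z_i))$. We claim that
$$
\mathbb EZ_J\le2\sqrt{3d\,\nu(J)}.\tag{5}
$$
Apply $(\mathrm R_d)$ with each $z_i$, $i\in J$, repeated $m_i=\lceil Ka_i^2\rceil$ times. The sum $X_i$ of the signs attached to $z_i$ has the law of $\epsilon_i|X_i|$. Since $\mathbb EX_i^4\le3m_i^2$, Hölder's inequality gives $\mathbb E|X_i|\ge\sqrt{m_i/3}\ge a_i\sqrt{K/3}$. Jensen's inequality and (F2) now give $\frac12\sqrt{K/3}\;\mathbb EZ_J\le\sqrt{d\sum m_i}$. Letting $K\to\infty$ proves (5).

*Covering the supports.* For $g\in\mathcal G_v$, let $h(i)=\min\{1,(1-g(z_i))_+\}$. These functions satisfy $(\mathrm R_d)$ by (F2), and they have $\mu(h>0)\le p$. Moreover, $\psi(g(z_i))=0$ unless $h(i)>1/2$.

For $j\ge1$ put $\eta_j=1/(8j^2)$ and $\kappa_j=4^{-j}$. Let $\mathcal P_j$ be a maximal family of these functions that is separated as in Lemma 1 with parameters $\eta_j,\kappa_j$. Then $\log|\mathcal P_j|\le Cj^7d\log(e/p)$. By maximality, each $h$ has an $h_j\in\mathcal P_j$ such that the set $E_j=\{|h-h_j|>\eta_j\}$ has $\nu(E_j)\le4^{-j}v$.

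Put $c_0=0$ and $c_j=c_{j-1}+2\eta_j$, so that $c_j<\pi^2/24<1/2$. Let $I_j=\{h_j>c_{j-1}+\eta_j\}$. Then
$$
\{h>c_j\}\setminus E_j\subset I_j,\qquad I_j\setminus E_j\subset\{h>c_{j-1}\}.\tag{6}
$$
Consider the disjoint sets $J_j=I_j\setminus(I_1\cup\dots\cup I_{j-1})$. We have $\nu(J_1)\le\nu(h_1>0)\le v$. For $j\ge2$, (6) gives $J_j\subset I_j\setminus I_{j-1}\subset E_j\cup E_{j-1}$. In both cases
$$
\nu(J_j)\le5\cdot4^{-j}v .
$$
For large $j$, uniformly in $g$, the sets $E_j$ and $J_j$ are empty. By (6), the sets $J_j$ therefore cover $\{h>1/2\}$.

The set $J_j$ is determined by $h_1,\dots,h_j$. As $g$ varies, it ranges over a family $\mathcal J_j$ with $\log|\mathcal J_j|\le Cj^8d\log(e/p)$. We have $Z\le\sum_j\max_{J\in\mathcal J_j}Z_J$. By (5), the first part of (F3), and the bound on the maximum of sub-Gaussian variables,
$$
\mathbb EZ\le\sum_{j\ge1}\sqrt{5\cdot4^{-j}v}\,\Big(2\sqrt{3d}+\sqrt{2\log|\mathcal J_j|}\Big)\le C\sqrt{vd\log(e/p)} .
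$$
Finally, $Z$ is a convex $\sqrt v$-Lipschitz function of $\epsilon$, so the second part of (F3) applies. ∎

### A.4 Comparing Two Samples on All Level Sets

Let $Q_n'$ be the empirical measure of an independent sample $z_1',\dots,z_n'$ from $Q$, and put $\bar Q=Q_n+Q_n'$.

**Lemma 3.** *Let $\mathcal G$ satisfy $(\mathrm R_d)$. Fix a function $a\ge0$ and numbers $0<v\le A$, $\alpha<\beta\le\alpha+1$ and $u>0$. With probability at least $1-2e^{-u}$, the following holds. If $\bar Qa^2\le A$, then every $g\in\mathcal G$ with $\bar Q(a^2;g<\beta)\le v$ satisfies*
$$
Q_n'(a;g\le\alpha)\le Q_n(a;g<\beta)+\frac C{\beta-\alpha}\sqrt{\frac vn\Big(d\log\frac{eA}v+u\Big)}.
$$

*Proof.* The functions $\tilde g=(g-\alpha)/(\beta-\alpha)$ satisfy $(\mathrm R_{d/(\beta-\alpha)^2})$, and $\mathbf 1\{g\le\alpha\}\le\psi(\tilde g)\le\mathbf 1\{g<\beta\}$. Swap $z_i$ and $z_i'$ whenever $\epsilon_i=-1$. This changes neither $\bar Q$ nor the joint law of the samples. After the swaps, $n(Q_n'-Q_n)(a\psi(\tilde g))$ equals
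$$
\sum_i\epsilon_i\,a(z_i')\psi(\tilde g(z_i'))+\sum_i(-\epsilon_i)\,a(z_i)\psi(\tilde g(z_i)).
$$
Condition on the original points, and apply Lemma 2 to each sum with parameters $nA$ and $nv$. ∎

Now take $\mathcal G$, $d$ and $\omega$ as in Theorem 2, and let $u>0$. With $s(t)=Q(\omega>t)$, define
$$
B=\omega^*\Big(\frac{d+u}n\Big),\qquad
r(t)=\min\Big\{s(t),\ \frac{d\operatorname{Log}(ns(t)/d)+u}n\Big\},\qquad
\hat s_g(t)=Q_n(\omega>t,\ g<1).
$$
As in [10], we establish a comparison up to constant factors before the sharp one. Here it has to hold on all level sets of $\omega$ at once.

**Lemma 4.** *With probability at least $1-Ce^{-u}$, all $0\le t<B$ and all $g\in\mathcal G$ satisfy*
$$
\bar Q(\omega>t)\le12\,s(t),\qquad\bar Q\big(\omega>t,\ g\le\tfrac12\big)\le C\big(\hat s_g(t)+r(t)\big).\tag{7}
$$

*Proof.* For $l\ge1$ put $s_l=2^l(d+u)/n$ and $T_l=\{t\ge0:s_l/2<s(t)\le s_l\}$. The sets $T_l$ partition $[0,B)$. The nested union $U_l=\bigcup_{t\in T_l}\{\omega>t\}$ has $Q(U_l)\le s_l$. By Chernoff's bound,
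$$
\Pr\big(\bar Q(U_l)>6s_l\big)\le e^{-2ns_l}\le e^{-u-l}.
$$
Exclude these events. This gives the first inequality in (7).

Consider the class of functions $g_t=\max\{g,0\}+\mathbf 1\{\omega\le t\}$, with $g\in\mathcal G$ and $t\ge0$. On $m$ points, the nested indicators contribute at most $2\sqrt m$ to the Rademacher sum, by Doob's inequality. Together with (F2), this shows that the class satisfies $(\mathrm R_{9d})$. For $0<\alpha<1$ we have $\{g_t\le\alpha\}=\{\omega>t,\ g\le\alpha\}$, and likewise with strict inequalities.

Put $\alpha_j=1-2^{-j}$ for $j\ge1$, and $D_l=(d\operatorname{Log}(ns_l/d)+u)/n$. Apply Lemma 3 to this class with
$$
a=\mathbf 1_{U_l},\qquad A=6s_l,\qquad v=2^{-k}A,\qquad(\alpha,\beta)=(\alpha_j,\alpha_{j+1}),
$$
and with $u+l+j+k$ in place of $u$. Do this for all $l,j\ge1$ and all $k\ge0$ with $v\ge d/n$. The failure probabilities sum to at most $Ce^{-u}$. Since $2^l\le ns_l/d$ and $2^k\le6ns_l/d$, the deviation term in Lemma 3 is at most $C2^j\sqrt{jvD_l}\le C4^j\sqrt{vD_l}$.

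Fix $t\in T_l$ and $g$, and put $p_j=\bar Q(\omega>t,\ g\le\alpha_j)$. Both $p_{j+1}$ and $d/n$ are at most $A$. Hence one of the values $v$ above lies between $\max\{p_{j+1},d/n\}$ and twice this number. Using it, we obtain
$$
p_j\le2\hat s_g(t)+C4^j\sqrt{\max\{p_{j+1},d/n\}\,D_l}\,.
$$
Put $b=\max\{\hat s_g(t),D_l\}$ and $x_j=\max\{1,p_j/b\}$. Since $d/n\le D_l\le b$, we get $x_j\le C4^j\sqrt{x_{j+1}}$. The sequence $(x_j)$ is bounded, so iteration gives
$$
\log x_1\le\sum_{j\ge1}2^{1-j}\log(C4^j)\le C .
$$
Thus $p_1\le C(\hat s_g(t)+D_l)$. We also have $p_1\le12s(t)$ and $D_l\le2(d\operatorname{Log}(ns(t)/d)+u)/n$. These three inequalities give the second part of (7). ∎

### A.5 Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Keep the notation of A.4, and let $R=\int_0^\infty r(t)\,dt$, which is positive and finite. By (2),
$$
R\le\Psi_\omega(d/n)+\Lambda_\omega(u/n).\tag{8}
$$
We have $r(t)=s(t)$ for $t\ge B$, and $r(t)\ge1/n$ for $t<B$. With $\omega_B=\min\{\omega,B\}$, this gives
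$$
Q(\omega-\omega_B)\le R,\qquad B/n\le R.\tag{9}
$$
If $B=0$, then $Q\omega\le R$, which suffices. Assume $B>0$.

*Cutting the weights.* For $k\ge0$ put
$$
v_k=2^{-k}M,\qquad b_k=\min\{B,\,v_k/R\},\qquad a_k=\min\{\omega,b_k\}.
$$
Work on the event of Lemma 4. First,
$$
\bar Qa_k^2\le\int_0^B2t\,\bar Q(\omega>t)\,dt\le12M.
$$

Suppose that $\hat V(g)\le v_k$. Let $\sigma=s$ if $k=0$, and $\sigma=\hat s_g$ if $k\ge1$. In the second case $\hat V(g)<M$, so $\hat V(g)=Q_n(\omega^2;g<1)$. In both cases $\int_0^\infty2t\,\sigma(t)\,dt\le v_k$. By (7), we also have $\bar Q(\omega>t,\ g\le\frac12)\le C(\sigma(t)+r(t))$ for $t<B$.

Integrating below the cut gives
$$
\bar Q\big(a_k^2;\,g<\tfrac12\big)\le C\int_0^{b_k}2t\,\big(\sigma(t)+r(t)\big)\,dt\le C(v_k+2b_kR)\le C_1v_k,\tag{10}
$$
for an absolute constant $C_1\ge12$. If $b_k=B$, then $\omega_B-a_k=0$. Otherwise $b_k=v_k/R$, and integrating above the cut gives
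$$
Q_n'(\omega_B-a_k;\,g\le0)\le C\int_{b_k}^B\big(\sigma(t)+r(t)\big)\,dt\le C\Big(\frac{v_k}{b_k}+R\Big)\le CR.\tag{11}
$$

*The two-sample bound.* For each $k$, apply Lemma 3 with $a=a_k$, $A=C_1M$, $v=C_1v_k$, $(\alpha,\beta)=(0,\frac12)$, and $u+k$ in place of $u$. None of these parameters depends on the samples. Note that $k\le2d\log(eM/v_k)$. By (10) and (11), with probability at least $1-Ce^{-u}$, all $k$ and all $g$ with $\hat V(g)\le v_k$ satisfy
$$
Q_n'(\omega_B;g\le0)\le Q_n(\omega;g<1)+C\sqrt{\frac{v_k}n\Big(d\log\frac{eM}{v_k}+u\Big)}+CR.
$$
Choose $k$ with $\hat V(g)\le v_k<2\hat V(g)$, or let $k\to\infty$ if $\hat V(g)=0$. Then every $g$ satisfies
$$
Q_n'(\omega_B;g\le0)\le F(g):=Q_n(\omega;g<1)+C\sqrt{\frac{\hat V(g)}n\Big(d\log\frac{eM}{\hat V(g)}+u\Big)}+CR.\tag{12}
$$

*Removing the second sample.* The quantity $F(g)$ depends only on the first sample. Fix a first sample for which some $g$ has $Q(\omega_B;g\le0)>F(g)+B/n$. Apply (F4) to the variables $1-\omega_B(z_i')\mathbf 1\{g(z_i')\le0\}/B$. With probability at least $1/13$,
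$$
Q_n'(\omega_B;g\le0)>Q(\omega_B;g\le0)-B/n>F(g),
$$
and then (12) fails. So such first samples have probability at most $13Ce^{-u}=:C_0e^{-u}$. For all other first samples, (9) gives $Q(\omega;g\le0)\le F(g)+2R$ for every $g$.

Take $u=\log(C_0/\delta)\le C\log(e/\delta)$. The theorem follows from (8) and the concavity of $\Lambda_\omega$. ∎

*Proof of Theorem 1.* By the AM–GM inequality, every $f\in\mathcal F$ has $\prod_j\|W_j\|_F\le q^{-q/2}$. By homogeneity, we may rescale its layers so that each has norm at most $q^{-1/2}$. Put $\gamma_j=2^{-j}Lq^{-(q-1)/2}$ for $j\ge0$. Since $1+\sqrt{2q\log2}\le2\sqrt q$, (F1) shows that the class $\{yf(x)/\gamma_j:f\in\mathcal F\}$ satisfies $(\mathrm R_{4^{j+1}})$. Apply Theorem 2 to this class with $\delta_j=2^{-j-1}\delta$, and take a union bound over $j$. (If $M=0$, then $\rho=0$ almost surely, which is impossible.)

Given $\gamma$, take the least $j$ with $\gamma_j\le\gamma$. Then $4^j\le4d_\gamma$ and $\log(e/\delta_j)\le u+4d_\gamma$. We have $\hat{\mathcal L}_{\gamma_j}\le\hat{\mathcal L}_\gamma$ and $\hat V_{\gamma_j}\le\hat V_\gamma$, and $v\log(eM/v)$ is nondecreasing on $[0,M]$. So the square-root term of Theorem 2 is at most $C\cdot(\mathrm{II})$. Since $\omega\le\rho$, Proposition 1 gives
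$$
\Psi_\omega(16d_\gamma/n)+\Lambda_\omega\big((u+4d_\gamma)/n\big)\le20\,\Psi(d_\gamma/n)+\Lambda(u/n).
$$
Finally, $\mathcal L(f)\le Q(\omega;\,yf(x)\le0)+Q(\rho-n)_+$. By Markov's inequality, $Q(\rho>t)\le1/n$ for $t\ge n$. So (2) gives $Q(\rho-n)_+\le\Lambda(1/n)\le\Lambda(u/n)$. ∎

### A.6 Proof of Theorem 3

Let $\rho^*$ be the decreasing rearrangement of the given law. All three parts use one construction, with parameters $s\in(0,1]$ and $N\ge1$.

Under $Q$, let $\xi$ be uniform on $(0,1]$. If $\xi\le s$, draw a cell $J$ uniformly from $\{1,\dots,N\}$. Otherwise put $J=0$. Let
$$
x=\frac L{\sqrt3}(1,\xi,e_J),\qquad y=1,\qquad\rho=\rho^*(\xi),
$$
where $e_1,\dots,e_N$ is the standard basis and $e_0=0$. Define $P$ by $dP=\rho\,dQ$. Each cell has training mass $s/N$ and test mass $\Lambda(s)/N$.

For a set $I$ of at most $k$ cells, let $f_I$ be the width-one network with $W_1=(1,0,-\mathbf 1_I)/\sqrt{q(k+1)}$ and $W_2=\dots=W_q=q^{-1/2}$. Then $f_I\in\mathcal F$ and $f_I(x)=\gamma\,\mathbf 1\{J\notin I\}$. So $f_I$ errs, and violates the margin, exactly when $J\in I$. In particular, $\mathcal L(f_I)=|I|\Lambda(s)/N$.

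**(a)** Take $s=1$ and $N=k\ell$. Put $Y_j=\sqrt n\,(1/N-Q_n(\rho;J=j))$. By the central limit theorem, $Y$ converges in law to a centered Gaussian vector with covariance $\frac MN\mathrm{Id}-\frac1{N^2}\mathbf 1\mathbf 1^{\top}$. This vector can be written as $\sqrt{M/N}\,(G_j-b\bar G)_j$. Here the $G_j$ are independent standard normals, $\bar G$ is their average, and $b=1-\sqrt{1-1/M}\in(0,1]$.

Divide the cells into $k$ groups of size $\ell$, and let $I$ contain a cell with the largest $Y_j$ from each group. Then $\sqrt n\,(\mathcal L(f_I)-\hat{\mathcal L}_\gamma(f_I))$ converges in law to $\sqrt{M/N}\,W$, where
$$
W=\sum_{\text{groups}}\ \max_{j\in\text{group}}G_j-bk\bar G .
$$
We have $\mathbb EW\ge ck\sqrt{\log\ell}$. Since $W$ is a $2\sqrt k$-Lipschitz function of $G$, the Gaussian Poincaré inequality gives $\operatorname{Var}W\le4k$. For $\ell\ge C$, Chebyshev's inequality gives $\Pr(W>\mathbb EW/2)\ge0.9$. So the gap exceeds $c\sqrt{Mk\log\ell/(\ell n)}$ with probability at least $0.8$ for large $n$. By the law of large numbers, $\hat V_\gamma(f_I)\to M/\ell$ for each of the finitely many sets $I$ of size $k$. This proves (a).

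**(b)** Let $s$ attain the maximum in $\Psi_*(k/n)$. Put $\lambda=ns/k\ge1$ and $N=\lceil16k\lambda/\log(e\lambda)\rceil$. Then $16\le N\le17k\lambda/\log(e\lambda)$. A given cell contains no sample point with probability
$$
(1-s/N)^n\ge e^{-2ns/N}\ge(e\lambda)^{-1/8}.
$$
Since $\lambda^{7/8}\ge\frac78\log(e\lambda)$, the number of empty cells has mean at least $12k$. Its variance is at most its mean, because $(1-2s/N)^n\le(1-s/N)^{2n}$. By Chebyshev's inequality, there are at least $k$ empty cells with probability at least $9/10$. If $I$ consists of $k$ of them, then $f_I$ has no margin violations on the sample, and
$$
\mathcal L(f_I)=\frac{k\Lambda(s)}N\ge\frac{\Lambda(s)\log(e\lambda)}{17\lambda}=\frac{\Psi_*(k/n)}{17}.
$$

**(c)** Take $N=1$, $I=\{1\}$ and $s=\frac12\min\{1,\log(1/\delta)/n\}$. The cell is empty with probability $(1-s)^n\ge e^{-2sn}\ge\delta$. By concavity, $\mathcal L(f_I)=\Lambda(s)\ge\frac12\Lambda(\log(1/\delta)/n)$. ∎

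### A.7 Proof of Proposition 2

Integration by parts and $\Lambda(1)=1$ give
$$
\Psi(\tau)=\tau+\tau\int_\tau^1\frac{\Lambda(x)}x\,\frac{dx}x .\tag{13}
$$
We have $\tau\le\Psi_*(\tau)$ and $\tau\Lambda(x)/x\le\Psi_*(\tau)/\log(ex/\tau)$ for $\tau\le x\le1$. Substituting these into (13) proves the first claim.

For $y\ge0$, let $h(y)=e^y\Lambda(e^{-y})$. By concavity of $\Lambda$, this function is nondecreasing and at least 1. By (13),
$$
H(y):=e^y\Psi(e^{-y})=1+\int_0^yh .
$$
Define $y_j$ by $H(y_j)=2^j$, and put $\Delta_j=y_{j+1}-y_j$. Since $H$ is finite everywhere, $y_j\to\infty$. Therefore $\Delta_{j+1}\ge\Delta_j/2$ for infinitely many $j$.

For such $j$, take $\tau=e^{-y_{j+2}}$ and $s=e^{-y_{j+1}}$ in the definition of $\Psi_*$. Monotonicity gives $h(y_{j+1})\Delta_j\ge2^j$, so
$$
\frac{\Psi_*(\tau)}\tau\ge h(y_{j+1})\,\Delta_{j+1}\ge2^{j-1}=\frac{\Psi(\tau)}{8\tau}.
$$
Let $n=\lceil k/\tau\rceil$, so that $\tau/2\le k/n\le\tau$. The ratio $\Psi_*(\tau)/\tau$ is nonincreasing in $\tau$. Hence $\Psi_*(k/n)\ge\Psi_*(\tau)/2\ge\Psi(\tau)/16\ge\Psi(k/n)/16$. ∎

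### A.8 Proof of Theorem 4

Let $Q$ be uniform on $(0,1]\times\{1,\dots,k\}$, and let $\omega(\xi,j)=\rho^*(\xi)$, where $\rho^*$ is the decreasing rearrangement of the given law. Let $m$ be the least integer of the form $2^{a}-1$ with $m\ge16n/k$. Then $m\le33n/k$.

Cut each of the $k$ copies of $(0,1]$ into the cells $((i-1)/m,\,i/m]$, $1\le i\le m$. Arrange these cells as a complete binary tree in which cell $i$ has children $2i$ and $2i+1$. A function $g\in\mathcal G$ selects at most one root-to-leaf path in each tree. It equals 0 on the selected cells and 1 elsewhere.

Two points in the same tree cannot be shattered. Either no path contains both, or every path through one of them contains the other. So $\mathcal G$ has VC dimension at most $k$, and (F5) gives $(\mathrm R_{Ck})$.

*Empty paths.* First draw a Poisson number of points with mean $4n$. The cells are then occupied independently, each with probability at most $1/4$. Let $b_j$ be the probability that a subtree of height $j$ has no empty root-to-leaf path. Then $b_0\le1/4$ and $b_{j+1}\le1/4+b_j^2$, so $b_j\le1/2$ for all $j$. With probability at least $1/2$, therefore, at least $k/2$ trees have an empty path.

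By Chernoff's bound, the Poisson number is below $n$ with probability at most $e^{n-4n(1-1/e)}<1/4$. So for a sample of exactly $n$ points, at least $k/2$ trees have an empty path with probability at least $1/4$.

*The weight of a path.* For $j\ge1$, the cells of depth $j$ form an interval on which $\int dx/x\le\log3$. On this interval, $\rho^*$ is at most its average over any cell of depth $j-1$. Summing over $j$ and adding the root shows that every path satisfies
$$
\Psi_\omega(1/m)=\int_0^{1/m}\rho^*+\frac1m\int_{1/m}^1\frac{\rho^*(x)}x\,dx\le(1+\log3)\int_{\text{path}}\rho^*\le3\int_{\text{path}}\rho^* .
$$
Let $g$ select an empty path in every tree that has one. Then $g=1$ on the sample. Each tree has probability $1/k$, so $Q(\omega;g\le0)\ge\Psi_\omega(1/m)/6$. By concavity, this is at least $\Psi_\omega(k/n)/198$. ∎
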